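# Linear prediction from banded autocovariance matrices when the spectral density has zeros

Claude

*Autonomous unpublished manuscript*

**Abstract.** The full-sample optimal (FSO) predictor solves the $n$-dimensional Yule–Walker equations with a banded autocovariance estimate, corrected to be positive definite. We ask how well any correction, and indeed any use of the sample autocovariances at lags $0,\dots,L$, can predict a Gaussian MA($q$) process whose roots may lie on the unit circle. The minimax excess risk has three regimes. Its order is $L^{-1}(L/n)^{1/(4q)}$ until $L=n^{1/(4q-1)}$, then $n^{-1/(2q)}$ until $L=n^{1/(2q)}$, and then $1/L$ up to a logarithmic factor. A new correction makes the FSO predictor optimal in the first two regimes. We also find the limit law of the loss under eigenvalue thresholding. With the recommended threshold, the forecast of differenced white noise diverges with limiting probability $1/2$.

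## 1 Introduction

Suppose that $X_1,\dots,X_n$ are observed from a centered stationary series with autocovariances $\gamma_k$. The oracle linear predictor is

$$\tilde X_{n+1}=\sum_{j=1}^n\phi_jX_{n+1-j},\qquad \phi=\Gamma_n^{-1}(\gamma_1,\dots,\gamma_n)',\qquad \Gamma_n=[\gamma_{|i-j|}]_{i,j=1}^n .$$

The FSO predictor of McMurry and Politis (2015) estimates all $n$ coefficients. It bands and tapers the sample autocovariances $\check\gamma_k=n^{-1}\sum_{t=1}^{n-|k|}X_tX_{t+|k|}$, following Wu and Pourahmadi (2009) and McMurry and Politis (2010), and then corrects the resulting matrix to be positive definite.

The theory of this predictor assumes a spectral density bounded away from zero. The corrections are then asymptotically negligible, and a fixed band gives excess risk $O_p(1/n)$ for a moving average. The corrections matter when the spectral density vanishes, as it does after over-differencing and in several of McMurry and Politis's MA(2) simulations. This raises the question studied here: *how well can the best possible correction of a banded matrix predict, and how does the answer depend on the band?*

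Walker (1961), Bruzzone and Kaveh (1984), and Porat and Friedlander (1986) studied estimation from finitely many sample autocovariances at a fixed invertible model, where the restriction costs a constant factor. Bickel and Gel (2011) and Chen et al. (2016) gave upper bounds for other regularized predictors, under conditions on the spectrum or on $\Gamma_n^{-1}$. Unit roots have been treated for likelihood estimation (Davis and Song, 2011) and for the oracle predictor (Chigansky and Kleptsyna, 2025). To our knowledge, no minimax rate for prediction from $L$ sample autocovariances has been obtained.

We show that, once unit roots are allowed, banding costs a power of $n$. The sample autocovariances at lags beyond $q$ estimate quantities known to be zero, yet $n^{1-o(1)}$ of them are needed to approach the parametric rate.

Section 2 sets up the problem, Section 3 gives the minimax rate, and Section 4 treats specific corrections. Section 5 concludes, and Section 6 contains the proofs.

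## 2 Estimation set-up

### 2.1 The model and the loss

Write $z=e^{i\omega}$, let $\int$ denote the average over $[-\pi,\pi]$, and normalize spectral densities as $f=\sum_k\gamma_kz^k$. Fix $q\ge1$ and put $\nu=1/(2q)$. Let $\mathcal M_q$ be the set of nonzero, nonnegative cosine polynomials of degree at most $q$. Throughout, $\{X_t\}$ is centered and Gaussian with spectral density $f\in\mathcal M_q$. White noise differenced $q$ times has density $f_0=|1-z|^{2q}$.

Let $\Gamma_n(g)$ be the Toeplitz matrix of an even function $g$. To $a\in\mathbb R^n$ attach $A(z)=1-\sum_ja_jz^j$. For $g\ge0$, let $\phi(g)$ minimize $\|A\|_g^2=\int|A|^2g$, and let $\sigma_n^2(g)$ be the minimum. By Kolmogorov's formula, $\sigma_n^2(g)$ decreases to $\sigma^2(g)=\exp\int\log g$. Our loss is

$$\mathcal L_f(a)=\gamma_0^{-1}(a-\phi(f))'\Gamma_n(f)(a-\phi(f))=\gamma_0^{-1}\{\|A\|_f^2-\sigma_n^2(f)\}.$$

It is the normalized excess mean squared error on an independent realization. The minimax risk is

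$$R_q(n,L)=\inf_{\hat\phi}\sup_{f\in\mathcal M_q}E_f\min\{\mathcal L_f(\hat\phi),1\},$$

where $\hat\phi\in\mathbb R^n$ ranges over all measurable functions of $(\check\gamma_0,\dots,\check\gamma_L)$.

### 2.2 Banded and tapered estimates

A flat-top taper is an even function $\kappa$ with $|\kappa|\le1$ that equals $1$ on $[-1,1]$ and vanishes outside $[-c_\kappa,c_\kappa]$. We call it *smooth* if it is $C^\infty$, nonnegative, and $c_\kappa\le2$. Put

$$K_m(\omega)=\sum_k\kappa(k/m)z^k,\qquad \hat f_m(\omega)=\sum_k\kappa(k/m)\check\gamma_kz^k .$$

For a banding parameter $l$, let $\hat\Gamma_n=\Gamma_n(\hat f_l)$ and $\hat\gamma=(\kappa(k/l)\check\gamma_k)_{k=1}^n$. The FSO coefficients are $(\hat\Gamma_n^*)^{-1}\gamma^*$. Here $\hat\Gamma_n^*$ is a correction of $\hat\Gamma_n$, and $\gamma^*$ is either $\hat\gamma$ or $((\hat\Gamma_n^*)_{12},\dots,(\hat\Gamma_n^*)_{1n},0)'$.

## 3 Asymptotic results

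### 3.1 Optimal prediction from $L$ sample autocovariances

Define

$$w=w(n,L)=\begin{cases}L^{-1}(L/n)^{1/(4q)},& L\le n^{1/(4q-1)}&\text{(Range I)},\\ n^{-1/(2q)},& n^{1/(4q-1)}<L\le n^{1/(2q)}&\text{(Range II)},\\ L^{-1},& L>n^{1/(2q)}&\text{(Range III)}.\end{cases}$$

**Theorem 1.** *There are $c,C,n_0>0$, depending only on $q$, such that for $n\ge n_0$ and $q\le L\le n/(\log n)^2$,*

$$cw\le R_q(n,L)\le\begin{cases}Cw&\text{in Ranges I and II},\\ Cw(\log n)^5&\text{in Range III}.\end{cases}$$

For MA(1), the rate falls from $n^{-1/4}$ to $n^{-1/2}$ as $L$ grows to $n^{1/3}$. It stays there until $L=n^{1/2}$, and then falls again. The lower bound covers every taper, correction, sparse solver and Yule–Walker autoregression computed from lags up to $L$.

**Remark 1.** The three ranges arise as follows. Adding white noise of variance $\delta$ to $f_0$ moves the optimal predictor by a loss of order $\delta^\nu$, so the issue is the smallest detectable $\delta$.

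- In Range I, the limit is the sampling error of a lag window at the zero.
- In Range II, the limit is leakage. The ends of the sample cause lag windows to estimate a random polynomial $G=f+O_p(1/n)$.
- In Range III, leakage can be undone. The sequence $(\check\gamma_k)_{k>q}$ itself resembles a moving average with spectral density $fG/n$. Estimating both $G$ and $fG$ recovers $f$.

Leakage is known to harm particular spectral estimators (Dahlhaus, 1988), and it appears as the end effect of realized kernels (Barndorff-Nielsen et al., 2008). Theorem 1 shows that no function of the band escapes it in Range II.

### 3.2 Prediction on the same realization

For a fixed band, the loss also governs the forecast $\hat X_{n+1}=\sum_j\hat\phi_jX_{n+1-j}$ of the observed series.

**Proposition 1.** *Fix $L$ and $f\in\mathcal M_q$. For each $n$, let $\hat\phi$ be any measurable function of $(\check\gamma_0,\dots,\check\gamma_L)$. Then*

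$$\hat X_{n+1}-\tilde X_{n+1}=\{\gamma_0\mathcal L_f(\hat\phi)\}^{1/2}N_n,$$

*where the conditional law of $N_n$ given $(\check\gamma_0,\dots,\check\gamma_L)$ converges weakly, in probability, to $N(0,1)$.*

## 4 Corrections to positive definiteness

### 4.1 Absolute eigenvalue floors

Two corrections of McMurry and Politis (2015) use the floor $\tau=\epsilon\check\gamma_0n^{-\beta}$, with $\epsilon>0$. *Thresholding* raises every eigenvalue below $\tau$ to $\tau$, then rescales to restore the trace. *Shrinkage towards white noise* moves $\hat\Gamma_n$ towards $\check\gamma_0I$ until its least eigenvalue is at least $\tau$. Those authors require $\beta>1/2$ and use $\beta=1$.

**Theorem 2.** *Fix a flat-top taper and $l\ge q$, and use either version of $\gamma^*$.*

*(i) For $\beta\ge1/2$, both corrections give $\mathcal L_f(\hat\phi)=O_p(n^{2\beta-1-1/(4q)})$, uniformly over $\mathcal M_q$.*

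*(ii) For $\beta>1/2$ and $f=f_0$, thresholding gives*

$$n^{1+1/(4q)-2\beta}\,\mathcal L_f(\hat\phi)\ \Rightarrow\ \frac{\max(Z,0)^{2+\nu}}{\pi(2+\nu)\epsilon^2\gamma_0^3},\qquad Z\sim N\Big(0,\,2\int K_l^2f_0^2\Big).$$

Thus the excluded value $\beta=1/2$ attains the optimal fixed-band rate $n^{-1/(4q)}$, and thresholding with any larger $\beta$ does not. When $\beta>1/2+1/(8q)$, the loss diverges with limiting probability $1/2$. For $q=1$ and $\beta=1$, Proposition 1 shows that the forecast error is then of order $n^{3/8}$.

### 4.2 A relative floor

For a growing band we use a floor that follows the local size of the spectrum. Let $\kappa$ be smooth. Let $\tilde f_l>0$ be the lag-window estimate with spectral window $\tilde K=K_{l/2}^2/\int K_{l/2}^2$. Set

$$\eta=(l/n)^{1/2},\qquad \hat s=\min\{s\ge0:\hat f_l+s\tilde f_l\ge\eta\tilde f_l\text{ everywhere}\},\qquad f^*=\frac{\hat f_l+\hat s\tilde f_l}{1+\hat s}.$$

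Shrinking towards a second-order estimate is the fourth correction of McMurry and Politis (2015). The new element is the floor $\eta\tilde f_l$. The matrix $\Gamma_n(f^*)$ is banded and Toeplitz, with diagonal $\check\gamma_0$.

**Theorem 3.** *For a smooth taper and $q\le l\le n^{1/(4q-1)}$,*

$$\sup_{f\in\mathcal M_q}E_f\min\{\mathcal L_f(\phi(f^*)),1\}\le C\,l^{-1}(l/n)^{1/(4q)},$$

*where $C$ depends only on $q$ and $\kappa$.*

## 5 Conclusions

At spectral zeros, the correction to positive definiteness decides whether the FSO predictor converges, and the band limits how fast any correction can make it converge. A fixed band calls for $\beta=1/2$. A band of order $n^{1/(4q-1)}$ with the relative floor improves the rate from $n^{-1/(4q)}$ to $n^{-1/(2q)}$.

We have not closed the logarithmic gap in Range III. For growing $L$, our results concern $\mathcal L_f$ only, since Proposition 1 is proved for fixed $L$.

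## 6 Technical proofs

Throughout, $n$ is large. Constants depend only on $q$ and $\kappa$, and also on the fixed quantities in Proposition 1 and Theorem 2. Frequencies are taken modulo $2\pi$. By scale invariance, upper bounds are proved for $\gamma_0=1$.

### 6.1 Preliminary lemmas

Write $f=|\Theta|^2$, where $\Theta(z)=\sigma\prod_{i=1}^q(1-\alpha_iz)$ is a real polynomial, $|\alpha_i|\le1$, and $\sigma^2=\sigma^2(f)\in[4^{-q},1]$. Put $d_i=|1-\alpha_iz|$ and $d=\min_id_i$. Since $d_i\ge c|\omega+\arg\alpha_i|$, we have, for $M\ge1$ and $s>0$,

$$\int(1+Md)^{-2}\le \frac CM,\qquad\int\frac1{d+1/M}\le C\log(2M),\qquad\int\log(1+s/f)\le Cs^\nu.\tag{1}$$

Dominated convergence and $\int_0^\infty\log(1+y^{-2q})\,dy=\pi/\sin\pi\nu$ give

$$\sigma^2(f_0+s)=1+(1+o(1))\,s^\nu/\sin\pi\nu\qquad(s\downarrow0).\tag{2}$$

Let $\|P\|_{m,\omega}=\max_{|u-\omega|\le1/m}|P(u)|$ and $F_m(\omega)=\|f\|_{m,\omega}$.

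**Lemma 1.** *For $m\ge1$ and trigonometric polynomials $P,Q$ of degree at most $2q$,*

$$\|PQ\|_{m,\omega}\asymp\|P\|_{m,\omega}\|Q\|_{m,\omega},\qquad\|P\|_{m,u}\le C(1+m|u-\omega|)^{4q}\|P\|_{m,\omega},$$

*and $|P(u)|\ge c\|P\|_{m,\omega}$ on at least half of the window $|u-\omega|\le1/m$. Moreover,*

$$F_m\asymp\prod_i(d_i+1/m)^2,\qquad F_m-f\le CF_m/(1+md).$$

*Proof.* Factor $|P|=a\prod_j|z-z_j|$. On at least half of the window, every $z_j$ is at distance at least $c/m$ from $e^{iu}$, and there $|e^{iu}-z_j|\asymp|z-z_j|+1/m$. The upper bound holds on the whole window. Hence $\|P\|_{m,\omega}\asymp a\prod_j(|z-z_j|+1/m)$, which gives every claim but the last. The last is trivial if $md\le1$. Otherwise each $d_i$ changes over the window by a relative amount at most $1/(md)$. ∎

**Lemma 2.** *We have $\sigma_n^2(f)\le\sigma^2(f)+C/n$. If $g$ is even, continuous and positive, $\lambda=\max(1,\sup f/g)$, and $M\le n/q$ is a positive integer, then*

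$$\mathcal L_f(\phi(g))\le C\lambda^2\Big\{\frac1M+\int\frac{(g-f)^2}{gF_M}\Big\}.$$

*Proof.* Let $k_i=M^{-1}\sum_{s=1}^M(\alpha_iz)^s$ and $A_0=\prod_i(1-k_i)/(1-\alpha_iz)$. This is a real polynomial of degree at most $n$ with constant term $1$. It satisfies $|A_0|^2\le\prod_i\min(M,2/d_i)^2\le C/F_M$.

Since $|k_i|\le1$ and $\int|k_i|^2\le1/M$,

$$\|A_0\|_f^2=\sigma^2\Big(1+\int\Big|\prod_i(1-k_i)-1\Big|^2\Big)\le\sigma^2+C/M .$$

Taking $M=\lfloor n/q\rfloor$ proves the first claim.

Let $A_f,A_g$ be the optimal polynomials, so that $\|A_0-A_f\|_f^2\le C/M$. Put $D=A_g-A_0$. The normal equations for $g$ and for $f$ give

$$\|D\|_g^2=-\int(A_0-A_f)\bar Df-\int A_0\bar D(g-f)\le C\|D\|_g\Big\{\frac\lambda M+\int\frac{(g-f)^2}{gF_M}\Big\}^{1/2}.$$

Finally, $\|A_g-A_f\|_f^2\le2\lambda\|D\|_g^2+C/M$. ∎

**Lemma 3.** *Let $Z(\omega)$ be a trigonometric polynomial whose coefficients are polynomials of degree at most four in Gaussian variables. Let $P\ne0$ have degree at most $2q$, and let $1\le m\le n$. Suppose that for all $\omega$,*

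$$E|Z(\omega)|^2+m^{-2}E|Z'(\omega)|^2\le b^2\|P\|_{m,\omega}^2 .$$

*Then the supremum of $|Z(\omega)|/\|P\|_{m,\omega}$ over any interval of length $1/m$ has $L^r$ norm at most $Cr^2b$, for $r\ge2$. The supremum over all $\omega$ is at most $Cb\log^2n$ with probability at least $1-n^{-3}$.*

*Proof.* On such an interval, $\|P\|_{m,\omega}$ varies by a bounded factor, and $\sup|Z|$ is at most the average of $|Z|+|Z'|/m$. A Gaussian polynomial $Y$ of degree at most four satisfies $\|Y\|_r\le(r-1)^2\|Y\|_2$ (Janson, 1997, Chapter 5). This proves the first claim. For the second, take $r=\log n$ and apply Markov's inequality on $O(n)$ intervals. ∎

We next separate the ends of the sample. Write $X_t=\sum_j\theta_j\varepsilon_{t-j}$, where $\theta_j$ are the coefficients of $\Theta$ and the $\varepsilon_t$ are i.i.d. $N(0,1)$. With $N=n-q$,

$$X(z):=\sum_{t=1}^nX_tz^t=zU(z)+\Theta(z)\mathcal E(z)+z^{N+1}V(z),\qquad\mathcal E(z)=\sum_{t=1}^N\varepsilon_tz^t.\tag{3}$$

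The polynomials $U,V$ have degree less than $q$. They collect the innovations with $t\le0$ and $t>N$ respectively, so $U,\mathcal E,V$ are independent. Put

$$B=|U|^2+|V|^2,\qquad G=(Nf+B)/n\in\mathcal M_q .$$

For a smooth taper, Poisson summation shows that $K_m$, and $\tilde K$ with $m=l$, satisfy

$$|K(u)|+|K'(u)|/m\le Cm(1+m|u|)^{-4q-2}.\tag{4}$$

**Lemma 4.** *Let $K$ be a real trigonometric polynomial of degree at most $n/2$ satisfying (4). Conditionally on $(U,V)$, Lemma 3 applies to $Z=K*(n^{-1}|X|^2-G)$ with $P=G$ and $b=C(m/n)^{1/2}$.*

*Proof.* Expand $|X|^2$ by (3). The cross term between $U$ and $V$ has only lags above $n/2$, so $Z$ is conditionally centered. Adding the variances of the parts quadratic and linear in $\mathcal E$, and integrating in $u$, gives

$$E|Z(\omega)|^2\le n^{-2}\int K(\omega-u)^2(2Nf^2+8fB)\le\frac Cn\int K(\omega-u)^2G^2\le\frac{Cm}n\|G\|_{m,\omega}^2 .$$

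The last step uses (4) and Lemma 1. The same calculation applies to $Z'/m$. ∎

For $K=K_m$ with $m\ge q$, we have $K*G=G$, so $Z=\hat f_m-G$.

### 6.2 Proof of the lower bound in Theorem 1

Let $\delta=c_0w^{2q}$, with $c_0\le1$ to be chosen. Then

$$\delta L^{2q}\le c_0\ \text{ always},\qquad\delta^2nL^{4q-1}=c_0^2\ \text{ in Range I},\qquad n\delta\le c_0\ \text{ in Ranges II and III}.\tag{5}$$

Steps 1–5 show that, for small $c_0$, the laws of $(\check\gamma_0,\dots,\check\gamma_L)$ under $f_0$ and $f_0+\delta$ are within $1/2$ in total variation. The constants in these steps do not depend on $c_0$. Represent the two samples as $Y$ and $Y+\sqrt\delta\,W$, where $Y$ is as in (3) with $\Theta=(1-z)^q$ and $W$ is independent standard Gaussian white noise.

*Step 1: coordinates.* Let $P_0,\dots,P_L$ be an orthonormal basis of the cosine polynomials of degree at most $L$, for the squared norm $n\int P^2f_0^2$. Put $\langle x,y\rangle_j=x'\Gamma_n(P_j)y$. Our statistic is equivalent to $S(x)=(\langle x,x\rangle_j)_{j=0}^L$.

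Cauchy–Schwarz applied to the coefficients gives $\sup(Pf_0)^2\le CL\int P^2f_0^2$ and $\sup P^2\le CL\int P^2$. Taking partial sums of coefficients gives $\int|Q|^2\le CL^2\int|(1-z)Q|^2$ for $Q$ of degree $O(L)$. Iterating this $2q$ times, we obtain

$$\Xi:=n\sum_jP_j^2=\sup_P\frac{P^2}{\int P^2f_0^2}\le CL\min(L^{4q},f_0^{-2}).\tag{6}$$

Consequently,

$$\int\Xi\le CL^{4q},\qquad\int\Xi f_0\le CL^{2q},\qquad\Big(\int\Xi^{1/2}\Big)^2\le CL^{4q-1}.\tag{7}$$

*Step 2: removing the added noise near the ends.* Let $W^\circ$ be $W$ with its first and last $L+q$ entries set to zero, and put $n'=n-2(L+q)$. Sum each deleted block $q$ times, starting from its inner edge. This writes $W-W^\circ$ as the $q$th difference of a sequence $y$ indexed by $1-q,\dots,n$.

The sequence $y$ has $O(L)$ nonzero entries. Each combines $O(L)$ of the $W_s$ with coefficients $O(L^{q-1})$, so $E|y|^2\le CL^{2q}$. Given $W$, shifting the innovations by $\sqrt\delta\,y$ costs at most $\sqrt\delta|y|$ in total variation. Hence $Y+\sqrt\delta W$ and $Y+\sqrt\delta W^\circ$ are within $C\sqrt{c_0}$.

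*Step 3: a path along which $S$ moves slowly.* We use

$$x_t=Y+tW^\circ+zh_t,\qquad0\le t\le\sqrt\delta,$$

where $h_t$ is a polynomial of degree less than $q$ depending only on $U$, and polynomials are identified with coefficient vectors. In Range I, take $h_t=0$ and $\mathcal U=\mathbb R^q$.

In Ranges II and III, $h_t$ reduces the leakage to offset the added noise. The vector $U$ is a nondegenerate Gaussian in $\mathbb R^q$, because $\theta_q\ne0$. The polynomial map $U\mapsto|U|^2$, into cosine polynomials of degree less than $q$, has invertible derivative at $U=1$, and hence almost everywhere.

Choose a compact set $\mathcal U$ of regular points with $P(U\notin\mathcal U)\le0.1$. Choose a smooth, compactly supported vector field which, near $\mathcal U$, this derivative sends to the constant $-1$. If $c_0$ is small, its flow $\Psi_s$ has two properties for $0\le s\le c_0$:

- $|\Psi_sU|^2=|U|^2-s$ for $U\in\mathcal U$.
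- The laws of $\Psi_sU$ and $U$ are within $0.1$, by Scheffé's lemma.

Set $h_t=\Psi_{n't^2}U-U$. Then $|\dot h_t|\le Cnt$, and the laws of $x_{\sqrt\delta}$ and $Y+\sqrt\delta W^\circ$ are within $0.1$.

In all ranges, the supports of $W^\circ$ and $zh_t$ are more than $L$ apart. So the velocity $v=\partial_tS(x_t)$ has components

$$v_j=2\langle W^\circ,Y\rangle_j+2t\Big(\langle W^\circ,W^\circ\rangle_j-n'\!\int P_j\Big)+2\langle z\dot h_t,Y-zU\rangle_j+\int P_j\big(2n't+\partial_t|U+h_t|^2\big).$$

We sum the second moments of these four terms over $j$.

- The first contributes at most $4\int\Xi f_0$.
- The second contributes at most $8\delta\int\Xi$.
- The third vanishes in Range I, and otherwise contributes at most $Cn\delta\int\Xi f_0$.
- The fourth contributes at most $4n\delta(\int\Xi^{1/2})^2$ in Range I, and otherwise vanishes on $\{U\in\mathcal U\}$.

By (5) and (7),

$$\delta\,E\big[|v|^2;\,U\in\mathcal U\big]\le Cc_0.\tag{8}$$

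*Step 4: nondegeneracy.* Let $\xi=(\varepsilon_s)_{s\in\mathcal I}$, where $\mathcal I$ is the middle third of $\{1,\dots,n\}$. Let $J$ be the Jacobian of $S(x_t)$ with respect to $\xi$, and put $\Lambda=JJ'$. We claim that, uniformly in $t$,

$$P\{\lambda_{\min}(\Lambda)\le1/20\}\le n\,e^{-c\log^2n}.\tag{9}$$

Write column $s$ of $J$ as $2n^{-1/2}y_s$. The vectors $y_s$ form a centered, stationary, $4L$-dependent Gaussian sequence with spectral density matrix $[nP_jP_kf_0(f_0+t^2)]_{j,k}$. By Step 1 and (5), their covariance $\Sigma$ satisfies $I\le\Sigma\le CI$, and the trace of their spectral density is at most $CL$.

For a block of $L$ consecutive indices, let $Q=L^{-1}\sum_sy_sy_s'$ and $C_{sr}=Ey_sy_r'$. For a unit vector $a$, Wick's formula gives

$$a'EQ^2a=L^{-2}\sum_{s,r}\big\{a'\Sigma^2a+a'C_{sr}^2a+(a'C_{sr}a)\operatorname{tr}C_{sr}\big\}\le C.$$

For the last term, note that $[a'C_{sr}a]_{s,r}$ is positive semidefinite with trace $O(L)$, while $[\operatorname{tr}C_{sr}]_{s,r}$ has norm $O(L)$. Since $e^{-x}\le1-x+x^2/2$ for $x\ge0$, a small constant $\lambda>0$ satisfies $Ee^{-\lambda Q}\le e^{-\lambda/2}I$.

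The set $\mathcal I$ contains $k\ge n/(20L)$ independent blocks, and $\Lambda\ge(4L/n)\sum_{i\le k}Q_i$. Following Ahlswede and Winter (2002), iterate the Golden–Thompson inequality to get $E\operatorname{tr}e^{-\lambda\sum Q_i}\le(L+1)e^{-\lambda k/2}$. Thus $\lambda_{\min}(\sum Q_i)\le k/4$ has probability at most $(L+1)e^{-\lambda k/4}$. This proves (9).

*Step 5: integration by parts.* The Hessian $A_j$ of $S_j$ with respect to $\xi$ is the Toeplitz matrix of $2P_jf_0$. By orthonormality and (6),

$$\Big\|\sum_ja_jA_j\Big\|_{HS}\le2|a|,\qquad\sum_j|A_ju|^2\le C|u|^2.\tag{10}$$

On $\{\lambda_{\min}(\Lambda)\ge1/40\}$, put $a=\Lambda^{-1}v$ and $u=J'a$. Then $Ju=v$ and $|a|+|u|\le C|v|$. Let $D$ denote differentiation in $\xi$, and let $\Pi=J'\Lambda^{-1}J$. Differentiating $u=J'a$ and $Ju=v$ gives

$$(I-\Pi)Du=(I-\Pi)\sum_ja_jA_j,\qquad\Pi Du=J'\Lambda^{-1}(Dv-R),$$

where $R$ has rows $(A_ju)'$. Hence $\|Du\|_{HS}\le C(|v|+\|Dv\|_{HS})$ by (10). As $v$ is affine in $\xi$, $\|Dv\|_{HS}^2$ is at most the expectation of $|v|^2$ over $\xi$.

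Let $\chi_t=1\{U\in\mathcal U\}\chi(\lambda_{\min}(\Lambda))$, where $\chi$ rises linearly from $0$ at $1/40$ to $1$ at $1/20$ and is constant elsewhere. Let $\Phi:\mathbb R^{L+1}\to[0,1]$ be smooth with bounded derivatives. Gaussian integration by parts in $\xi$ gives, for almost every $t$,

$$\frac d{dt}E[\chi_t\Phi(S(x_t))]=E\big[\Phi(S(x_t))\{\xi'\chi_tu-\operatorname{div}(\chi_tu)+\partial_t\chi_t\}\big].$$

Any Gaussian Sobolev vector field $g$ satisfies $E(\xi'g-\operatorname{div}g)^2\le E|g|^2+E\|Dg\|_{HS}^2$ (Nualart, 2006, Proposition 1.3.1). The derivatives of $\chi_t$ vanish off the event in (9), and their moments are bounded by powers of $n$, so they contribute $o(1)$.

The displayed derivative is therefore bounded in absolute value by $C\,E[|v|^2;U\in\mathcal U]^{1/2}+o(1)$. Integrate in $t$ and use (8) and (9). The laws of $S(x_0)$ and $S(x_{\sqrt\delta})$ are then within $0.1+C\sqrt{c_0}+o(1)$. With Steps 2 and 3, the total distance is at most $0.2+C\sqrt{c_0}+o(1)$, which is below $1/2$ for small $c_0$.

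*Step 6: separation.* For every $a$, we have $\|A\|_{f_0}^2+\|A\|_{f_0+\delta}^2\ge2\sigma_n^2(f_0+\delta/2)$. By (2) and Lemma 2, the two unnormalized losses therefore sum to at least

$$2\sigma_n^2(f_0+\delta/2)-\sigma_n^2(f_0)-\sigma_n^2(f_0+\delta)=\frac{2^{1-\nu}-1+o(1)}{\sin\pi\nu}\,\delta^\nu+O(1/n).$$

This is at least $cw$, since $nw\to\infty$. Integrating against the common part of the two laws, which has mass at least $1/2$, gives $R_q(n,L)\ge cw$. ∎

### 6.3 Proof of the upper bound in Theorem 1

Fix a smooth taper with $c_\kappa=1+1/q$. In Range I, apply Theorem 3 with $l=\max(q,\lfloor L/2\rfloor)$; the estimate $f^*$ then uses only lags up to $L$. Range II follows because $R_q(n,L)$ is nonincreasing in $L$. For Range III we first estimate $H=fG$.

**Lemma 5.** *For $4q\le m\le L/16$ there is a function $\hat H_m$ of $(\check\gamma_0,\dots,\check\gamma_L)$ such that, with probability at least $1-n^{-3}$,*

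$$|\hat H_m(\omega)-H(\omega)|\le C(m/L)^{1/2}(\log n)^2\|H\|_{m,\omega}\quad\text{for all }\omega .$$

*Proof.* Condition on $(U,V)$. For $1\le k\le L+q$, put

$$\zeta_k=\Big(N^{-1/2}\sum_{t=1}^{N-k}\varepsilon_t\varepsilon_{t+k},\ \varepsilon_{k+1},\ \varepsilon_{N+1-k}\Big).$$

Read off the coefficient of $z^k$ in $|X|^2$ from (3). For $q<k\le L$,

$$c_k:=n\check\gamma_k=\sum_{|j|\le q}\Upsilon_j\cdot\zeta_{k-j},\qquad\Upsilon=\sum_j\Upsilon_jz^j=(\sqrt Nf,\ \bar U\Theta,\ V\bar\Theta).$$

Note that $|\Upsilon|^2=Nf^2+fB=nH$.

The components of all the $\zeta_k$ are centered and mutually uncorrelated, with variances $1-k/N$, $1$ and $1$. A joint cumulant of four components is $O(1/N)$, and it vanishes unless their lags satisfy $\pm k_1\pm k_2\pm k_3\pm k_4=0$. Indeed, the connected Wick pairings are of two kinds:

- cycles through four quadratic components, numbering $O(N)$, each of weight $N^{-2}$;
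- paths joining two linear components through two quadratic ones, numbering $O(1)$, each of weight $N^{-1}$.

No path joins opposite ends of the sample, since $N>4(L+q)$. Each pair $(k_1,k_2)$ is linked to $O(L)$ pairs $(k_3,k_4)$. The Schur test therefore gives, for the stacked vector $\zeta$ and any matrix $Q$,

$$\operatorname{Var}(\zeta'Q\zeta)\le C\|Q\|_{HS}^2.\tag{11}$$

Choose weights $\pi_t=O(1/L)$ on the integers of $[L/4,3L/4]$ with $\sum\pi_t=1$ and $\sum t\pi_t=0$; an affine function of $t$ will do. Define

$$a_j=\kappa(j/m)e^{-ij\omega},\qquad b_j=\frac{\kappa(4j/m)e^{-ij\omega}}{K_{m/4}(0)},\qquad\hat H_m(\omega)=\frac1n\sum_t\pi_t\,(a*c)_t\,\overline{(b*c)_t}.$$

Let $p=a*\Upsilon$ and $\tilde p=b*\Upsilon$, which are sequences supported on $|j|\le3m$. We have $\sum_ja_{j+k}\bar b_j=e^{-ik\omega}$ for $|k|\le m/2$, and $H$ has degree at most $2q\le m/2$. Parseval's identity thus gives $\sum_jp_j\cdot\overline{\tilde p_j}=nH(\omega)$. By (4) and Lemma 1,

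$$|p|^2\le Cnm\|H\|_{m,\omega},\qquad|\tilde p|^2\le Cnm^{-1}\|H\|_{m,\omega}.$$

The bias comes only from the variances $1-(t-j)/N$ of the first components. The weights cancel the part in $t$, which leaves a bias of at most $C(m/N)\|H\|_{m,\omega}$.

As a quadratic form in $\zeta$, $\hat H_m(\omega)$ is a sum of $O(L)$ rank-one matrices. Each has norm at most $C\|H\|_{m,\omega}/L$, and two are orthogonal when their indices $t$ differ by more than $6m$. By (11), the variance is at most $C(m/L)\|H\|_{m,\omega}^2$. By (4), the same bound holds for $\hat H_m'/m$. Now apply Lemma 3 to the centered estimate. ∎

Let $M=\lfloor L/\log^5n\rfloor$ and $e_m=C_1(m/L)^{1/2}\log^2n$, so that $e_M\to0$. Call $(f^\circ,G^\circ)\in\mathcal M_q^2$ *feasible* if, for all $\omega$ and all integers $4q\le m\le M$,

$$|\hat f_m-G^\circ|<e_m\|G^\circ\|_{m,\omega},\qquad|\hat H_m-f^\circ G^\circ|<e_m\|f^\circ G^\circ\|_{m,\omega}.$$

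For large $C_1$, Lemmas 4 and 5 show that $(f,G)$ is feasible with probability at least $1-1/n$. Feasibility is an open condition, so a pair with rational coefficients is then feasible too. Take the first such pair in a fixed enumeration, put $g(\omega)=\|f^\circ\|_{M,\omega}$, and use $\hat\phi=\phi(g)$. If there is no such pair, use $\hat\phi=0$.

Suppose that $(f,G)$ is feasible, and abbreviate $\|\cdot\|=\|\cdot\|_{m,\omega}$. Lemma 1 gives $\|G^\circ-G\|\le Ce_m(\|G^\circ\|+\|G\|)$, and hence $\|G^\circ-G\|\le Ce_m\|G\|$. Likewise $\|f^\circ G^\circ-fG\|\le Ce_m\|fG\|$. The identity

$$(f^\circ-f)G^\circ=(f^\circ G^\circ-fG)-f(G^\circ-G)$$

and the multiplicativity in Lemma 1 now yield $\|f^\circ-f\|_{m,\omega}\le Ce_mF_m$.

At each $\omega$, take $m=\max\{4q,\lfloor\min(M,1/d)\rfloor\}$. Then $F_m\asymp F_M$ and $m\le C/(d+1/M)$. It follows that $|g-F_M|\le Ce_mF_M$, so $g\asymp F_M$ and

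$$\frac{(g-f)^2}{gF_M}\le\frac{C\log^4n}{L(d+1/M)}+\frac C{(1+Md)^2}.$$

Lemma 2 and (1) give $\mathcal L_f(\hat\phi)\le C(\log n)^5/L$. ∎

### 6.4 Proof of Proposition 1

Write $(X_n,\dots,X_1)'=\Gamma_n^{1/2}\xi$ and $Z_n=\sqrt n(\check\gamma_k-E\check\gamma_k)_{k=0}^L$. We can take $N_n=e(Z_n)'\xi$ for a measurable unit vector $e(\cdot)$.

For $t\in\mathbb R^{L+1}$ we have $t'Z_n=\xi'A_t\xi-\operatorname{tr}A_t$, where $A_t$ is symmetric and $\|A_t\|\le C|t|/\sqrt n$. Also $\operatorname{tr}A_t^2\to\int(\sum_kt_k\cos k\omega)^2f^2$, a positive definite form, so $\operatorname{tr}A_t^2\ge c|t|^2$. By concavity of the logarithm, the characteristic function $\varphi_n$ of $Z_n$ satisfies

$$|\varphi_n(t)|=\det(I+4A_t^2)^{-1/4}\le(1+C|t|^2/n)^{-cn}.$$

For a fixed unit vector $e$ and real $u$,

$$E\exp(it'Z_n+iue'\xi)=\varphi_n(t)\exp\{-u^2e'(I-2iA_t)^{-1}e/2\}.$$

This differs from $\varphi_n(t)\exp(-u^2/2)$ by at most $Cu^2|t||\varphi_n(t)|/\sqrt n$. If $p_n$ is the density of $Z_n$, Fourier inversion gives

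$$p_n(y)\,\big|E[\exp(iue'\xi)\mid Z_n=y]-\exp(-u^2/2)\big|\le Cu^2/\sqrt n$$

for almost every $y$. By separability and continuity, this holds simultaneously for all $e$ and $u$. Substitute $e=e(y)$, integrate over bounded sets, and use the tightness of $Z_n$. ∎

### 6.5 Proof of Theorem 2

(i) Write $\hat f=\hat f_l$. Uniformly in $f$, $\|\hat f-f\|_\infty=O_p(n^{-1/2})$. Both corrections therefore satisfy $\|\hat\Gamma_n^*-\hat\Gamma_n\|=O_p(n^{-1/2})$, and $\hat\Gamma_n^*\ge\tau I/2$ with probability tending to one. Put

$$\rho=\tau+2\|\hat f-f\|_\infty+\|\hat\Gamma_n^*-\hat\Gamma_n\|,\qquad a=(\hat\Gamma_n+\rho I)^{-1}\hat\gamma=\phi(\hat f+\rho).$$

Since $f+\rho/2\le\hat f+\rho\le f+2\rho$, Lemma 2 and (1) give, for $\rho\le1$,

$$\mathcal L_f(a)+\tfrac12\rho(1+|a|^2)\le\sigma_n^2(f+2\rho)-\sigma_n^2(f)\le C(\rho^\nu+1/n).\tag{12}$$

Also $\Gamma_n\le\hat\Gamma_n^*+2\rho I$, so

$$\|(\hat\Gamma_n^*)^{-1}\Gamma_n(\hat\Gamma_n^*)^{-1}\|\le C\rho/\tau^2.\tag{13}$$

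The vector $\hat\Gamma_n^*(\hat\phi-a)=(\hat\Gamma_n+\rho I-\hat\Gamma_n^*)a+\gamma^*-\hat\gamma$ has norm at most $2\rho(1+|a|)$. By (12) and (13), $\mathcal L_f(\hat\phi)\le C(\rho/\tau)^2(\rho^\nu+1/n)$, which proves (i).

(ii) Put $r=n^{-1/2}$ and $\Delta=-\hat f(0)$. The coefficients of $(\hat f-f_0)/r$ are asymptotically normal, and $\Delta/r\Rightarrow Z$. By Skorokhod's representation, we may argue along a deterministic sequence for which these coefficients converge and $\Delta/r\to Z$.

Let $h=\hat f+\Delta$ and $T=\Gamma_n(h)$. Since $h-f_0$ is even and vanishes at zero, $|h-f_0|\le Cr\omega^2$. This is $o(1)(f_0+r)$ uniformly in $\omega$, as one sees by splitting at $|\omega|=n^{-1/(8q)}$. Hence

$$T\ge-o(r)I,\qquad\pm(\Gamma_n-T)\le o(1)(T+rI).\tag{14}$$

By dominated convergence, $\int r\omega^2/(f_0+r)=o(r^\nu)$. Kolmogorov's formula, (2), and Lemma 2 applied with the degree of $h$ now give, for $x>0$,

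$$r^{-\nu}\{\sigma_n^2(h+xr)-1\}\to x^\nu/\sin\pi\nu.\tag{15}$$

Let $(\lambda_i,v_i)$ be orthonormal eigenpairs of $T$. Let $\mu_n$ put mass $r^{-1-\nu}(v_i'\hat\gamma)^2$ at $\lambda_i/r$. We have $\sigma_n^2(h+s)=\int h+s-\hat\gamma'(T+sI)^{-1}\hat\gamma$, which is concave in $s$. So the derivatives in (15) converge:

$$\int_{\mathbb R}\frac{\mu_n(dy)}{(x+y)^2}\to\frac{\nu x^{\nu-1}}{\sin\pi\nu}=\frac1\pi\int_0^\infty\frac{y^\nu\,dy}{(x+y)^2}.$$

Any subsequential limit of $(1+y)^{-2}\mu_n(dy)$ lives on $[0,\infty]$. Letting $x\to\infty$ excludes mass at infinity. The transform above is an iterated Laplace transform, so it determines the limit. Thus $(1+y)^{-2}\mu_n(dy)$ converges weakly to $\pi^{-1}(1+y)^{-2}y^\nu dy$.

Let $b=\max(\hat\Gamma_n,\tau)^{-1}\hat\gamma$, with the maximum applied to eigenvalues. Let $a=(T+xrI)^{-1}\hat\gamma$, where the constant $x\ge1$ is large enough for the argument of (12) to give $\mathcal L_f(a)=O(r^\nu)$. Then $\tau(b-a)=\psi_n(T/r)\hat\gamma$, where

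$$\psi_n(y)=\frac{t_n}{\max(y-\Delta/r,\,t_n)}-\frac{t_n}{y+x},\qquad t_n=\tau/r\to0 .$$

On $[-1/2,\infty)$ we have $|\psi_n(y)|\le C(1+y)^{-2}$. Moreover, $\psi_n\to1\{y<Z\}$ uniformly outside any neighborhood of $Z$. By (14),

$$\frac{\tau^2}{r^{2+\nu}}(b-a)'\Gamma_n(b-a)=\int_{\mathbb R}y\psi_n^2\,d\mu_n+o(1)\to\frac{\max(Z,0)^{2+\nu}}{\pi(2+\nu)}.$$

The loss of $a$ is $o(r^{2+\nu}/\tau^2)$. Rescaling the matrix and replacing $\hat\gamma$ by $\gamma^*$ together amount to perturbing $\hat\gamma$ by $O(r)$. As in (13), this changes $\mathcal L_f^{1/2}$ by $O(r^{3/2}/\tau)$, which is also negligible. Substituting $\tau\sim\epsilon\gamma_0n^{-\beta}$ completes the proof. ∎

### 6.6 Proof of Theorem 3

Write $\hat f=\hat f_l$, $\tilde f=\tilde f_l$ and $w=w(n,l)=\eta^\nu/l$. Put $M=\lceil1/w\rceil$, so that $l\le M\le n/q$.

By Lemma 1, $F_l\ge cl^{-2q}$, so the condition on $l$ gives $1/n\le C\eta F_l$. The leakage therefore satisfies

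$$\|G-f\|_\infty\le C(1+\|B\|_\infty)/n\le C(1+\|B\|_\infty)\,\eta F_l(\omega)\quad\text{for all }\omega,\tag{16}$$

and $\|B\|_\infty$ has exponential tails, uniformly in $f$. Also $\tilde K\ge0$, and $\tilde K\ge cl$ on $[-1/l,1/l]$. With (4) and Lemma 1, this gives $\tilde K*f\asymp F_l$.

By (16) and Lemma 4, there is an event $\Omega$ of probability at least $1-1/n$ on which

$$|\hat f-f|\le C\eta(\log n)^2F_l\quad\text{and}\quad\tilde f\asymp F_l\quad\text{everywhere}.$$

The deterministic set $\mathcal N=\{d\le1/l\}$ is covered by $O(1)$ intervals of length $1/l$. By (16) and the local bound in Lemma 3, the variable

$$T=1+\sup_{\mathcal N}\frac{|\hat f-f|}{\eta F_l}$$

has $ET^4\le C$, where an empty supremum is zero. On $\Omega$ we have $T\le C\log^2n$.

Work on $\Omega$, and put $g=\hat f+\hat s\tilde f$, so that $\phi(g)=\phi(f^*)$. Off $\mathcal N$ we have $F_l\asymp f$, so $\hat f\ge\eta\tilde f$ already holds there. On $\mathcal N$ we have $\hat f\ge-T\eta F_l$. Hence $\hat s\le CT\eta$.

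Off $\mathcal N$, it follows that $g/f=1+O(\eta\log^2n)$. Therefore

$$\frac{(g-f)^2}{gF_M}\le C\eta^2\log^4n\le Cw,$$

because $\eta^2\le n^{-2/3}$ and $w\ge n^{-1/2}$.

On $\mathcal N$, we have $|g-f|\le CT\eta F_l$, and the floor gives $g\ge c\eta F_l$. Thus $f/g\le CT$. By Lemma 1 and $\eta(M/l)^{2q}\asymp1$,

$$\frac{(g-f)^2}{gF_M}\le CT^2\,\frac{\eta F_l}{F_M}\le CT^2\eta\Big(\frac{d+1/l}{d+1/M}\Big)^{2q}\le\frac{CT^2}{(1+Md)^{2q}} .$$

Lemma 2 and (1) now give $\mathcal L_f(\phi(g))\le CT^4w$ on $\Omega$. Taking expectations proves the theorem. ∎
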